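# Blockwise Convexity Is Not Enough: Lower Bounds for Nonsmooth Optimization over Stiefel Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The complexity of coordinate-type methods for smooth problems is governed by the curvature of the objective along the blocks. For nonsmooth problems over the Stiefel manifold $\mathrm{St}(n,p)$, the guarantees for the randomized submanifold subgradient method involve instead the weak convexity parameter $\tau$ in all variables jointly. We show that this cannot be avoided. Fix $\alpha<1$ and consider Lipschitz, weakly convex objectives that are convex along every matrix of rank at most $\alpha p$. The task is to get near an approximately stationary point whose value is not much above the initial one. If $\tau$ is unrestricted and $n/p$ exceeds a constant, then every randomized algorithm needs $\exp(\Omega(np))$ queries at constant accuracy. This holds even if one query reveals the objective on all perturbations of the query point of rank at most $\alpha p$. The same instance is hard without constraints, so near-stationarity is exponentially hard for Lipschitz biconvex functions. We then consider $L$-Lipschitz objectives with initial gap $\Delta\le L\le\tau$, in polynomially large dimension, at accuracies $\varepsilon$ below $\min\{L,\sqrt{\tau\Delta}\}$ by a polylogarithmic factor. For local oracles queried in a bounded neighborhood of the manifold, the complexity is $\tau\Delta L^2\varepsilon^{-4}$ up to a factor $\mathcal O(\log^2(\tau/\varepsilon))$. This rate is already attained without blockwise convexity.

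## 1 Introduction

We study the oracle complexity of the problem

$$\begin{array}{ll}\min & f(X)\\ \text{s.t.} & X\in \mathrm{St}(n,p):=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},\end{array}\tag{1}$$

in which $f$ is Lipschitz and may be nonsmooth. We call $f$ *$\tau$-weakly convex* if $f+\frac\tau2\|\cdot\|^2$ is convex, and *weakly convex* if this holds for some $\tau$. For such objectives, Cheung, Wang, Yue, and So [CWYS24] introduced the randomized submanifold subgradient method (RSSM). It partitions the columns into $\ell$ blocks, moves two blocks at a time along a *submanifold block*, and approaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-4})$ iterations.

Cheap iterations are only part of the appeal of coordinate-type methods. In smooth optimization, their stepsizes and iteration counts depend on *blockwise* curvature constants, which can be far smaller than the joint one. This is the source of their provable speedups [Nes12], and it carries over to manifolds [GHN22]. An iteration of RSSM likewise sees only the restriction of $f$ to one submanifold block. Moreover, the Riemannian subgradient inequality of [CWYS24] holds on that block with the weak convexity parameter of the restriction. The convergence theorems nevertheless use the joint parameter $\tau$. Can it be replaced by a blockwise parameter, for RSSM or for any other method?

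The most favorable case is that of a function that is convex in every block. Such biconvex or multiconvex functions are a classical setting for block methods [GPK07, XY13]. The convergence theory there requires the nonsmooth part to be separable or to satisfy a related regularity condition [Tse01]. Otherwise, exact block minimization can stall even on convex functions. Randomized subgradient steps overcome this obstacle for convex and weakly convex functions, so one might expect them to do so for multiconvex functions too.

Known lower bounds do not decide the question. Kornowski and Shamir [KS22] proved that near-stationarity is exponentially hard for general Lipschitz functions and local oracles. Tian and So [TS21] ruled out dimension-free deterministic methods for weakly convex functions with unrestricted $\tau$. Recently, Li and Pan [LP26] and Liu and Wu [LW26] showed that the rate $\tau\Delta L^2\varepsilon^{-4}$ is optimal for Euclidean weakly convex problems, over an exponential range of gaps $\Delta$. None of these results imposes convexity along blocks, and that restriction matters. By a theorem of Kirchheim and Kristensen [KK16], a positively 1-homogeneous rank-one convex function has a supporting affine minorant at each rank-one matrix. If such a function agrees with the norm near two opposite rank-one matrices, it is therefore nonnegative. So one cannot hide a descending channel in a norm, as is done in [KS22], while keeping rank-one convexity.

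We answer the question in the negative. Fix any $\alpha<1$, and call $f$ *rank-$r$ convex* if it is convex along all matrices of rank at most $r\le\alpha p$. This gives convexity in every block of $r$ columns or rows, in every basis. The goal is to approach an approximately stationary point whose value is not much above the initial value (Definition 2.2). We prove the following.

- For $n\ge C(\alpha)p$, every randomized algorithm needs $\exp(\Omega(np))$ queries to reach a fixed accuracy on 1-Lipschitz, rank-$r$ convex functions with finite but unrestricted $\tau$ (Theorem 4.1). Here one query may reveal $f$ on *all* submanifold blocks of at most $r$ columns through the query point. Exact block minimization and greedy block selection are thus covered.

- The same instance is hard without the constraint and without the condition on the value. In particular, near-stationarity is exponentially hard for Lipschitz biconvex functions, and for functions of a fixed number $\ell$ of blocks that are jointly convex in any $\ell-1$ of them (Corollary 4.2).

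- For given $\Delta\le L\le\tau$, sufficiently small $\varepsilon$, and polynomially large dimensions, rank-$r$ convexity improves the rate $\tau\Delta L^2\varepsilon^{-4}$ by at most a factor $\mathcal O(\log^2(\tau/\varepsilon))$. This holds for local oracles queried in a bounded neighborhood of the manifold (Theorem 4.3).

Both constructions put the nonconvexity in a subspace that is far from all low-rank matrices and add curvature transversally to it. This principle comes from the calculus of variations; see [Šve92] and the work on traces of separately convex functions in [KP17]. The difficulty is to add enough curvature while controlling the Lipschitz constant and revealing nothing to the algorithm.

For Theorem 4.1, we follow the plan of [KS22], which opens a hidden channel at a point that is hard to locate. We tilt the channel toward a direction known to the algorithm, and this lets one fixed Lipschitz function convexify the channel at every scale. For Theorem 4.3, we use a sup-convolution in the style of [LL86], with a radius that grows with the distance from the subspace, together with a chain that survives this operation. Table 1 places the results beside the earlier ones.

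Table 1: Lower bounds for near-stationarity ($d$ is the Euclidean dimension).

| Reference | Objective | Convex on blocks | Oracle | Lower bound |
|---|---|---|---|---|
| [KS22] | Lipschitz | not imposed | local | $\exp(\Omega(d))$ |
| [LP26, LW26] | $\tau$-weakly convex | not imposed | first-order | $\Omega(\tau\Delta L^2\varepsilon^{-4})$ |
| Theorem 4.1 | weakly convex, $\tau$ unrestricted | ✔ | entire blocks | $\exp(\Omega(np))$ |
| Theorem 4.3 | $\tau$-weakly convex | ✔ | local | $\Omega(\tau\Delta L^2\varepsilon^{-4}/\log^2(\tau/\varepsilon))$ |

## 2 Notation and Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, and $\|\cdot\|_{\mathsf{op}}$ and $\|\cdot\|_*$ for the operator and nuclear norms. Let $a_+:=\max\{a,0\}$ and $\Omega:=\{X\in\mathbb R^{n\times p}:\|X\|_{\mathsf{op}}<2\}$. Throughout,

$$\alpha\in(0,1),\qquad r\le\alpha p,\qquad \kappa:=\tfrac12(1-\sqrt\alpha),\qquad m:=n-p.$$

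The positive constants $c$ and $C$ depend only on $\alpha$, and we do not optimize them. The last $m$ rows of $X$ form the matrix $Z(X)\in\mathbb R^{m\times p}$. The initial point $X^0$ consists of the first $p$ columns of $I_n$, so $Z(X^0)=0$.

### 2.1 Rank-$r$ Convexity and Submanifold Blocks

**Definition 2.1** (Rank-$r$ Convexity). *A function $f$ on a space of matrices is* rank-$r$ convex *if $t\mapsto f(X+tH)$ is convex for every $X$ and every $H$ of rank at most $r$.*

A submanifold block through $X\in\mathrm{St}(n,p)$ is obtained by varying a given set of columns within $\mathrm{St}(n,p)$ and fixing the others [CWYS24, Definition 3.1]. If at most $r$ columns vary, its points differ from $X$ by matrices of rank at most $r$. The same holds for updates of $r$ rows, or rotations of an $r$-dimensional subspace as in [HPT25]. For RSSM with $\ell\ge3$ blocks whose sizes differ by at most one, two blocks contain at most $4p/5$ columns, so one may take $\alpha=4/5$.

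### 2.2 Stationarity and Oracles

A weakly convex function $F$ has directional derivatives, and its Clarke subgradients $G\in\partial F(Z)$ satisfy $\langle G,H\rangle\le F'(Z;H)$. Consequently,

$$\operatorname{dist}(0,\partial F(Z))\ge -F'(Z;H)/\|H\|\qquad\text{for all }H\ne0.\tag{2}$$

At $Y\in\mathrm{St}(n,p)$, the Riemannian subdifferential is $\partial_{\mathrm{St}}f(Y):=\{G-Y\operatorname{sym}(Y^\top G):G\in\partial f(Y)\}$.

**Definition 2.2** (Approximate Solution). *A matrix $X$ is an* $(\varepsilon,\delta)$-solution *of (1) if some $Y\in\mathrm{St}(n,p)$ satisfies*

$$\|X-Y\|\le\delta,\qquad\operatorname{dist}(0,\partial_{\mathrm{St}}f(Y))\le\varepsilon,\qquad f(Y)\le f(X^0)+\varepsilon.$$

The last condition makes this a question about minimization. On a compact manifold, stationary points can also be sought by ascent.

**Definition 2.3** (Rank-$r$ Oracle). *A* rank-$r$ oracle *assigns an answer to each weakly convex $f$ and each $X\in\mathbb R^{n\times p}$. It gives the same answer at $X$ for any two functions that agree on an open set containing $\{X+H:\operatorname{rank}H\le r\}$. A rank-$0$ oracle is called* local.

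A local oracle may return $f(X)$ and all of $\partial f(X)$. A rank-$r$ oracle may return these at every $X+H$ with $\operatorname{rank}H\le r$. An *algorithm* produces iterates $X^1,X^2,\dots$, each a measurable function of a random seed and the answers at the earlier iterates. The iterates need not be feasible, and computation is free. We count a run as successful if any iterate is a solution.

**Lemma 2.4** (Transfer to the Manifold). *Let $f(X)=F(Z(X))$ with $F$ weakly convex. If $Y\in\mathrm{St}(n,p)$ and $\|Z(Y)\|_{\mathsf{op}}\le\frac12$, then*

$$\operatorname{dist}(0,\partial F(Z(Y)))\le2\operatorname{dist}(0,\partial_{\mathrm{St}}f(Y)).$$

*Proof.* Each $G\in\partial f(Y)$ vanishes in its first $p$ rows and has $Z(G)\in\partial F(Z(Y))$. Thus $\|Y\operatorname{sym}(Y^\top G)\|\le\|Z(Y)^\top Z(G)\|\le\frac12\|G\|$. □

### 2.3 Two Known Upper Bounds

The next proposition records the benchmarks for our lower bounds. Part (a) is the standard coordinate descent argument [Nes12, GHN22], and part (b) is the argument of [DD19, LCD+21].

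**Proposition 2.5.** *Let $f$ be $L$-Lipschitz on $\Omega$ with $f(X^0)-\min_{\mathrm{St}(n,p)}f\le\Delta$.*

*(a) Suppose that $f$ is $C^1$ and that $f-\frac{L_b}{2}\|\cdot\|^2$ is concave in each pair of column blocks. Then RSSM with stepsize $\gamma=1/(L_b+2L)$ satisfies*
$$\min_{k<T}\mathbb E\|\nabla_{\mathrm{St}}f(X^k)\|^2\le\ell^2(L_b+2L)\Delta/T.$$

*(b) Suppose that $f$ is $\tau$-weakly convex, and let $\bar\tau:=\tau+L$. The Riemannian subgradient method with stepsize $\gamma=\varepsilon^2/(8\bar\tau L^2)$ reaches an $(\varepsilon,\varepsilon/(2\bar\tau))$-solution within $64\bar\tau\Delta L^2\varepsilon^{-4}$ steps.*

*Proof.* For feasible $X,Y$ and tangent $\xi$, the polar retraction satisfies $\|\mathrm{Retr}_X(\xi)-Y\|\le\|X+\xi-Y\|$. It also satisfies $\|\mathrm{Retr}_X(\xi)-X-\xi\|\le\|\xi\|^2$ when $\|\xi\|\le1$; see [CWYS24, (10), (11)].

(a) By these bounds, a step along the partial Riemannian gradient $G_{ij}$ lowers $f$ by at least $(\gamma-(L+\frac{L_b}2)\gamma^2)\|G_{ij}\|^2=\frac\gamma2\|G_{ij}\|^2$. By [CWYS24, Lemmas A.1 and A.2], $\sum_{i<j}\|G_{ij}\|^2\ge\|\nabla_{\mathrm{St}}f\|^2$. Take expectations and sum over $k$.

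(b) Let $e(X):=\min_{Y\in\mathrm{St}(n,p)}\{f(Y)+\bar\tau\|Y-X\|^2\}$, let $Y$ be a minimizer, and let $G\in\partial_{\mathrm{St}}f(X)$. The Riemannian subgradient inequality [CWYS24, Theorem 4.1] gives

$$\langle G,Y-X\rangle\le f(Y)-f(X)+\tfrac{\bar\tau}2\|Y-X\|^2\le-\tfrac{\bar\tau}2\|Y-X\|^2.$$

Hence a step lowers $e$ by at least $\bar\tau^2\gamma\|Y-X\|^2-\bar\tau\gamma^2L^2$. This exceeds $\varepsilon^4/(64\bar\tau L^2)$ as long as $\|Y-X\|>\varepsilon/(2\bar\tau)$. The first time that $\|Y-X\|\le\varepsilon/(2\bar\tau)$, optimality of $Y$ gives $\operatorname{dist}(0,\partial_{\mathrm{St}}f(Y))\le\varepsilon$, and $f(Y)\le e(X)\le f(X^0)$. □

Thus an *upper* bound on curvature is needed only along blocks. We will show that the *lower* bound on curvature in (b) cannot be localized in this way.

## 3 Construction of Hard Instances

Let $\mathcal K\subseteq\mathbb R^{m\times p}$ be the set of matrices of rank at most $r$.

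**Definition 3.1** (Transversal Subspace). *A subspace $\mathcal D\subseteq\mathbb R^{m\times p}$ is* transversal *if $\langle U,H\rangle\le(1-\kappa)\|U\|\|H\|$ for all $U\in\mathcal D$ and $H\in\mathcal K$.*

We write $Z^\perp$ for the component of $Z$ orthogonal to $\mathcal D$. Transversality implies

$$\|H^\perp\|\ge\kappa\|H\|\quad(H\in\mathcal K),\qquad\operatorname{dist}(U,\mathcal K)\ge\kappa\|U\|\quad(U\in\mathcal D).\tag{3}$$

Fix a transversal subspace $\mathcal D$. The following two subsections are independent, and their other notation is local.

### 3.1 The Tilted Channel

Fix an integer $T\ge10$ and a unit matrix $E\in\mathcal D$. Let $\mathcal D'$ be the orthogonal complement of $E$ in $\mathcal D$, and let $U_1,\dots,U_T,U\in\mathcal D'$ be unit matrices. Set

$$\zeta:=\frac{\kappa}{12T}\le\frac1{240},\qquad\eta:=\frac{\kappa^2\zeta^T}{20},\qquad A_k:=\frac{\eta}{\sqrt2}E+\sum_{i=1}^k\zeta^iU_i,\qquad A:=A_T.$$

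We first build a convex function whose minimizer $A$ can be located only one term at a time. For $0\le k\le T$, define

$$h_k(Z):=\Big(2-\frac kT\Big)\|Z-A_k\|+3\sum_{i=1}^k\zeta^i,\qquad h^{(k)}:=\max_{0\le j\le k}h_j,\qquad h:=h^{(T)}.$$

Let $\mathcal B_k$ be the closed ball with center $A_k$ and radius $\kappa\zeta^k/2=6T\zeta^{k+1}$.

**Lemma 3.2** (Nested Cones). *The function $h$ is convex and 2-Lipschitz, and*

$$h(Z)\ge h(A)+\|Z-A\|,\qquad h(A)\ge0,\qquad h(0)\le\tfrac1{20}.$$

*For $1\le k\le T$, we have $\mathcal B_T\subseteq\mathcal B_k$, and $h=h^{(k)}$ outside $\mathcal B_k$.*

*Proof.* Since $\|A_j-A_{j-1}\|=\zeta^j$ and all slopes lie in $[1,2]$,

$$\zeta^j-\tfrac1T\|Z-A_j\|\le h_j(Z)-h_{j-1}(Z)\le5\zeta^j-\tfrac1T\|Z-A_j\|.\tag{4}$$

For $j>k$ we have $\|A_j-A_k\|\le2\zeta^{k+1}$, which gives $\mathcal B_T\subseteq\mathcal B_k$. If $Z\notin\mathcal B_k$ and $j>k$, then $\|Z-A_j\|>(6T-2)\zeta^{k+1}\ge5T\zeta^j$. By (4), $h_j(Z)<h_{j-1}(Z)$, so $h(Z)=h^{(k)}(Z)$.

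At $Z=A$, the left side of (4) is nonnegative for every $j$. Hence $h(A)=h_T(A)\in[0,6\zeta]$, and $h\ge h_T$ gives the growth bound. Finally, $\|A\|\le3\zeta$, so $h(0)\le12\zeta\le\frac1{20}$. □

We now remove the stationary point $A$ by opening a channel in the direction $W$ below. Put

$$W:=\frac{E+U}{\sqrt2},\qquad V:=A-\eta W,\qquad\omega:=\frac{\kappa^2}{200},\qquad\lambda:=\frac{54}{\omega^2},\qquad\mu:=\frac{16\lambda}{\kappa^2}.$$

Note that $V\in\mathcal D'$ and $\|V\|\le3\zeta$. Define

$$\nu(Z):=\sqrt{\|Z-V\|^2+\omega\eta^2},\qquad s(Z):=\langle W,Z-V\rangle-(1-\omega)\nu(Z),$$

and let $q:=s_+/\nu\in[0,\omega]$ and $b:=\nu q^2$. The function $s$ is concave. The function $b$ is $C^1$ and vanishes outside the closed set $\mathcal C:=\{s\ge0\}$. We have

$$\nabla\nu=\frac{Z-V}{\nu},\qquad\nabla s=W-(1-\omega)\nabla\nu,\qquad\nabla b=2q\nabla s-q^2\nabla\nu.\tag{5}$$

On $\mathcal C$, $\langle W,\nabla\nu\rangle\ge1-\omega$ and $\|\nabla\nu\|\le1$. Therefore

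$$\Big\|\frac{Z-V}{\nu(Z)}-W\Big\|\le\sqrt{2\omega}=\frac\kappa{10}\qquad(Z\in\mathcal C).\tag{6}$$

Let $J$ be the orthogonal projection onto the orthogonal complement of $\mathcal D'$ in $\mathbb R^{m\times p}$. Define

$$g(Z):=\|JZ\|-\langle E,Z\rangle=\sqrt{\langle E,Z\rangle^2+\|Z^\perp\|^2}-\langle E,Z\rangle.$$

This function is convex, nonnegative, and 2-Lipschitz. It does not depend on $U_1,\dots,U_T,U$, so it reveals nothing about them. Finally, set

$$F_0(Z):=h(Z)+\|Z^\perp\|+\mu g(Z)-\lambda b(Z).\tag{7}$$

**Lemma 3.3** (Convexity along Low-Rank Directions). *The function $F_0$ is weakly convex, rank-$r$ convex, and $\Lambda$-Lipschitz, where $\Lambda:=3+2\mu+\lambda$ depends only on $\alpha$.*

*Proof.* By (5), $\|\nabla b\|\le4\omega+\omega^2\le1$, which gives the Lipschitz bound. On $\{s>0\}$, differentiating $b=s^2/\nu$ twice gives

$$\nabla^2b[H,H]=\frac2\nu\langle\nabla s-q\nabla\nu,H\rangle^2-\big(2q(1-\omega)+q^2\big)\nabla^2\nu[H,H]\le\frac8\nu\|H\|^2.\tag{8}$$

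Every line meets $\{s>0\}$ in an open interval, possibly empty, and $b$ vanishes on the rest of the line. Since $b$ is $C^1$ and $\nu\ge\sqrt\omega\,\eta$, the function $-b$ is weakly convex, and so is $F_0$.

Let $Z\in\mathcal C$. Since $JV=0$ and $JW=E/\sqrt2$, (6) gives $\|JZ/\nu-E/\sqrt2\|\le\kappa/10$. It follows that

$$\langle E,Z\rangle>0,\qquad\frac\nu2\le\|JZ\|\le\nu,\qquad\|N^\perp\|\le\frac\kappa5\quad\text{for }N:=\frac{JZ}{\|JZ\|}.\tag{9}$$

In particular, $g$ is smooth near $Z$. For $H\in\mathcal K$, (3) and (9) yield

$$\nabla^2g[H,H]=\frac{\|JH-\langle N,H\rangle N\|^2}{\|JZ\|}\ge\frac{\|H^\perp-\langle N,H\rangle N^\perp\|^2}{\nu}\ge\frac{\kappa^2}{2\nu}\|H\|^2.$$

Now restrict $\mu g-\lambda b$ to a line with direction in $\mathcal K$. By (8) and the choice of $\mu$, it is convex on the interval where $s>0$. On the remaining parts of the line it equals the convex function $\mu g$. It is differentiable at the endpoints of the interval, since they lie in $\mathcal C$. Hence it is convex on the whole line. The other two terms of (7) are convex. □

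**Lemma 3.4** (Absence of Stationary Points). *For every $Z$, $\operatorname{dist}(0,\partial F_0(Z))\ge\frac12$.*

*Proof.* By (2), it suffices to find a unit $H$ with $F_0'(Z;H)\le-\frac12$.

*Case 1: $Z^\perp\ne0$.* The matrices $A_k,V,W,E$ lie in $\mathcal D$. When the component of $Z$ in $\mathcal D$ is fixed, each of $h$, $g$, and $-b$ is therefore a nondecreasing function of $\|Z^\perp\|$. So $H=-Z^\perp/\|Z^\perp\|$ gives $F_0'(Z;H)\le-1$.

*Case 2: $Z\in\mathcal D$ and $q(Z)\ge\omega/18$.* By (9), $g$ vanishes on a neighborhood of $Z$ in $\mathcal D$. By (5), $\nabla b\in\mathcal D$ and $\|\nabla s\|\ge\omega$, so

$$\lambda\|\nabla b\|\ge\lambda(2q\omega-q^2)\ge\lambda q\omega\ge3.$$

Thus $H=\nabla b/\|\nabla b\|$ gives $F_0'(Z;H)\le2-3=-1$.

*Case 3: $Z\in\mathcal D$ and $q(Z)<\omega/18$.* We have $q(A)=(1+\omega)^{-1/2}-1+\omega\ge\omega/2$, so $Z\ne A$. Take $H=(A-Z)/\|A-Z\|\in\mathcal D$. Convexity and Lemma 3.2 give $h'(Z;H)\le-1$. Convexity and $g(A)=0$ give $g'(Z;H)\le0$.

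If $q(Z)=0$, then $\nabla b(Z)=0$ and we are done. Otherwise, concavity of $s$ and $q(A)\ge q(Z)$ give

$$\langle\nabla s(Z),A-Z\rangle\ge q(A)\nu(A)-q(Z)\nu(Z)\ge-q(Z)\|A-Z\|.$$

By (5), $-\lambda\langle\nabla b(Z),H\rangle\le3\lambda q(Z)^2\le\frac12$. Hence $F_0'(Z;H)\le-\frac12$. □

### 3.2 The Multiscale Chain

The second instance must have a prescribed weak convexity parameter. It rests on a general procedure for making a Lipschitz function rank-$r$ convex. For a 4-Lipschitz function $\varphi:\mathbb R^N\to\mathbb R$ and $\rho\ge1$, define

$$\varphi^\rho(x):=\max_y\Big\{\varphi(y)-\frac2\rho\|y-x\|^2\Big\}.\tag{10}$$

Every maximizer satisfies $\|y-x\|\le\rho$, because otherwise moving $y$ slightly toward $x$ would increase the objective. Put

$$\rho(Z):=\sqrt{1+\|Z^\perp\|^2},\qquad\psi(Z):=36\kappa^{-2}\rho(Z)\log\rho(Z).$$

**Lemma 3.5** (Convexification). *Let $\mathcal W:\mathbb R^{m\times p}\to\mathbb R^N$ be linear with norm at most one. Then $\Phi(Z):=\varphi^{\rho(Z)}(\mathcal WZ)$ is 10-Lipschitz and 36-weakly convex, $\psi$ is convex, and $\Phi+\psi$ is rank-$r$ convex.*

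*Proof.* The Lipschitz bound follows from $\varphi^\rho(x)=\max_{\|v\|\le1}\{\varphi(x+\rho v)-2\rho\|v\|^2\}$.

Let primes denote derivatives along a unit direction $H$. Then $|\rho'|\le1$, $\rho''\ge0$, and $\rho'^2+\rho\rho''=\|H^\perp\|^2$. Hence

$$(\rho\log\rho)''=\frac{\rho'^2}{\rho}+(1+\log\rho)\rho''\ge\frac{\|H^\perp\|^2}{\rho}.$$

So $\psi$ is convex, and by (3), $\psi''\ge36/\rho$ when $H\in\mathcal K$.

Fix $Z_0$ and let $Z$ range over the ball of radius $\frac1{10}$ about it. On this ball, the maximum defining $\Phi$ may be restricted to those $y$ with $\|y-\mathcal WZ_0\|\le\frac32\rho(Z_0)$. For each such $y$, the vector $\xi:=\mathcal WZ-y$ satisfies $\|\xi\|\le2\rho(Z)$. Therefore

$$\Big(\frac{\|\xi\|^2}{\rho}\Big)''=\frac2\rho\Big\|\xi'-\frac{\rho'}\rho\xi\Big\|^2-\frac{\|\xi\|^2\rho''}{\rho^2}\le\frac{18}\rho.$$

Thus $\Phi$ is locally a maximum of smooth functions whose second derivatives along $H$ are at least $-36/\rho\ge-36$. Convexity along a line is a local property and is preserved by maxima, so both remaining claims follow. □

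We now define the chain. Its staggered linear terms go back to [NY83]. Monotone chains driven by a measure of progress, with a radial term, also appear in [LP26, LW26], and [LW26] penalizes negative coordinates as we do. The chain below is designed to remain hidden after (10) is applied with any radius.

Fix integers $M\ge1$ and $S\ge40$, and a number $B\ge23(\log_2S+2)$. Each index $j$ in a finite set $\mathcal J$ has a start $a_j$, a length $l_j$, and a weight $w_j$.

- For each multiple of $1/M$ in $[0,S]$, there is a *fine* index with that start, length $16$, and weight $\sqrt M$.
- For each integer $0\le k\le\log_2S$ and each multiple of $2^k$ in $[0,S]$, there is a *level-$k$* index with that start, length $16\cdot2^k$, and weight $1$.

Then $N:=|\mathcal J|$ satisfies $SM\le N\le6SM$. Put $\theta:=N^{-2}$, so that $\sqrt N\theta\le1$ and $2\sqrt M\theta<1/M$. Define the tent functions and the *progress* of $x\in\mathbb R^{\mathcal J}$ by

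$$t_j(s):=\min\{s-a_j,\ a_j+l_j-s\},$$

$$\pi(x):=\max_{0\le s\le S}\bigg\{s-2\Big(\sum_{j\in\mathcal J}\big(t_j(s)/w_j-(x_j-\theta)_+\big)_+^2\Big)^{1/2}\bigg\}.$$

The function $\pi$ takes values in $[0,S]$, is 2-Lipschitz, and is a nondecreasing function of the numbers $(x_j-\theta)_+$.

**Lemma 3.6** (Progress Bounds).

*(a) If $a\ge0$ and $x_j\le\theta$ whenever $a_j\ge a$, then $\pi(x)\le a+2$.*

*(b) If $s\in[0,S]$ and $t_j(s)\le w_jx_j$ for all $j$, then $\pi(x)\ge s-2$.*

*Proof.* (a) It suffices to consider $s\in[a+2,S]$ in the definition of $\pi$. Choose $k$ with $2^{k+1}\le s-a<2^{k+2}$, and a level-$k$ index $j$ with $a_j\in[a,a+2^k)$. Then $t_j(s)=s-a_j\ge(s-a)/2$ and $(x_j-\theta)_+=0$. So the expression in braces is at most $a$.

(b) At this $s$, every term of the sum is at most $\theta^2$. □

Let $0\notin\mathcal J$ be an extra label, and define

$$\varphi_0(x):=-\pi(x),\qquad\varphi_j(x):=t_j(\pi(x)+5)-\pi(x)\quad(j\in\mathcal J).$$

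Each of these is 4-Lipschitz and is a nonincreasing function of $\pi(x)$. Consequently, each $\varphi_j^\rho$ is nonincreasing in every coordinate.

Given orthonormal matrices $W_j\in\mathcal D$ for $j\in\mathcal J$, write $x_j=x_j(Z):=\langle W_j,Z\rangle$. Set $\Lambda:=10+\sqrt M$ and $R:=3\Lambda BS$, and define

$$\begin{aligned}
\mathcal Q&:=\{Z\in\mathcal D:\|Z\|\le R,\ x_j\ge-\theta\text{ for all }j\in\mathcal J\},\\
P(Z)&:=\max\Big\{\varphi_0^{\rho(Z)}(x),\ \max_{j\in\mathcal J}\big(\varphi_j^{\rho(Z)}(x)-w_jx_j\big)\Big\},\\
F(Z)&:=P(Z)+\psi(Z)+2\Lambda\operatorname{dist}(Z,\mathcal Q).
\end{aligned}\tag{11}$$

We call the functions inside the maximum the *pieces* of $P$. By Lemma 3.5, $P$ is $\Lambda$-Lipschitz, and $F$ is 36-weakly convex and rank-$r$ convex. Since $-S\le\varphi_0\le0$ and $\varphi_j\le5$,

$$F(0)\le5,\qquad F(Z)\ge-S+2\Lambda\operatorname{dist}(Z,\mathcal Q).\tag{12}$$

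**Lemma 3.7** (Stationarity Requires Progress). *If $\pi(x(Z))\le S-7$, then $\operatorname{dist}(0,\partial F(Z))\ge1/(4\sqrt B)$.*

*Proof.* Suppose first that $Z\notin\mathcal Q$, and move at unit speed toward the projection of $Z$ onto $\mathcal Q$. The function $\psi$ does not increase, as it is convex, nonnegative, and zero on $\mathcal D$. So $F$ decreases at rate at least $2\Lambda-\Lambda\ge1$, and (2) applies.

Now let $Z\in\mathcal Q$, so that $\rho(Z)=1$. Every maximizer $y$ in (10) then satisfies $|\pi(y)-\pi(x)|\le2$. Let $y$ be a maximizer for $\varphi_0^1(x)$, and put $s:=\pi(y)+5\le S$. Using the same $y$ for $\varphi_j$ gives

$$\varphi_j^1(x)\ge\varphi_0^1(x)+t_j(s).$$

If piece $0$ were active, we would have $t_j(s)\le w_jx_j$ for all $j$. Lemma 3.6(b) would then give $\pi(x)\ge\pi(y)+3$, which is impossible. So the set $\mathcal A$ of active pieces is contained in $\mathcal J$.

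Let $j\in\mathcal A$. Using a maximizer for $\varphi_j^1(x)$ as a candidate for $\varphi_0^1(x)$ gives $\varphi_j^1(x)\le\varphi_0^1(x)+t_j(\pi(x)+5)+2$. Since piece $j$ is active and $x_j\ge-\theta$,

$$-1\le w_jx_j\le t_j(\pi(x)+5)+2\le S.\tag{13}$$

In particular, $t_j(\pi(x)+5)\ge-3$, which confines $a_j$ to an interval of length $l_j+6$. Hence $\mathcal A$ contains at most $23M$ fine indices and at most $23$ indices of each level. The matrix $H_0:=\sum_{j\in\mathcal A}W_j/w_j$ therefore satisfies

$$\|H_0\|^2=\sum_{j\in\mathcal A}w_j^{-2}\le B,\qquad\langle H_0,Z\rangle=\sum_{j\in\mathcal A}w_j^{-2}(w_jx_j)\le BS.$$

Along $H_0$, the radius $\rho$ stays equal to one and no coordinate of $x$ decreases. Every active piece thus decreases at rate at least one, so $P'(Z;H_0)\le-1$.

Let $H:=H_0-Z/(2\Lambda R)$. Then $P'(Z;H)\le-\frac12$ and $\|H\|\le2\sqrt B$. A short step along $H$ preserves the constraints $x_j\ge-\theta$. If $\|Z\|=R$, then $\langle H,Z\rangle\le BS-R/(2\Lambda)<0$, so it preserves the norm constraint too. The step therefore stays in $\mathcal Q$, where $F=P$, and (2) gives the claim. □

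Let $\mathcal J_i:=\{j\in\mathcal J:a_j<i/M\}$. Define $F^{(i)}$ as in (11), but for every $j\in\mathcal J\setminus\mathcal J_i$ replace $x_j$ by $0$, omit piece $j$, and omit the constraint on $x_j$. Then $F^{(i)}$ is weakly convex and involves only the matrices $W_j$ with $j\in\mathcal J_i$.

**Lemma 3.8** (One Start per Query). *Let $1\le i\le SM$. Then $F=F^{(i)}$ on the open set where $|x_j|<\theta$ for all $j\in\mathcal J\setminus\mathcal J_{i-1}$.*

*Proof.* Let $Z$ lie in this set. Put $a:=(i-1)/M$, and call $j$ *hidden* if $a_j\ge a$. In (10), replacing the hidden coordinates of $y$ by those of $x$ increases neither $\pi(y)$ nor $\|y-x\|$. For every piece and every $\rho$, we may thus restrict (10) to vectors $y$ that agree with $x$ in the hidden coordinates. It follows that the values $\varphi_j^\rho(x)$ are unchanged when hidden coordinates of $x$ are set to zero.

For these $y$, Lemma 3.6(a) gives $s:=\pi(y)+5\le a+7$. Let $j^*\in\mathcal J_i$ be the fine index with start $a$. Then $t_{j^*}(s)=s-a$, whereas $t_j(s)\le s-a-1/M$ for $j\in\mathcal J\setminus\mathcal J_i$. For such $j$,

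$$\varphi_j^\rho(x)-w_jx_j\le\varphi_{j^*}^\rho(x)-w_{j^*}x_{j^*}-\frac1M+2\sqrt M\theta.$$

As $2\sqrt M\theta<1/M$, the omitted pieces are inactive.

Finally, let $Z'$ be the projection of $Z$ onto the relaxed version of $\mathcal Q$. Suppose that $\langle W_j,Z'\rangle<-\theta$ for an omitted $j$. Raising this coordinate to $-\theta$ would preserve the relaxed constraints and reduce the distance to $Z$, a contradiction. Hence $Z'\in\mathcal Q$, and the two distance terms agree. □

## 4 Theoretical Analysis

Both proofs use a standard device for randomized lower bounds; see, e.g., [CDHS20, KS22]. We draw $f$ at random, independently of the seed of the algorithm. We then consider an *auxiliary run*, with the same seed, in which the $k$-th query is answered for a simpler function $f_k$. If the answers for $f_k$ and $f$ coincide at the $k$-th auxiliary iterate for every $k\le T$, then by induction the auxiliary run is the true run. A bound on the average failure probability then yields one fixed hard function.

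### 4.1 Exponential Complexity under Blockwise Convexity

**Theorem 4.1** (Exponential Lower Bound). *For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. Let $n\ge Cp$ and $1\le r\le\alpha p$. For every randomized algorithm with a rank-$r$ oracle, there is a function $f:\mathbb R^{n\times p}\to\mathbb R$ that is 1-Lipschitz, weakly convex, and rank-$r$ convex, with $f(X^0)-\inf f\le1$, for which the following statements hold together with probability at least $1-e^{-cnp}$.*

*(a) None of the first $\lfloor e^{cnp}\rfloor$ iterates is a $(c,c)$-solution of (1).*

*(b) None of them lies within distance $c$ of a matrix $Y\in\mathbb R^{n\times p}$ with $\operatorname{dist}(0,\partial f(Y))\le c$.*

*Proof.* Take $\mathcal D$ from Lemma A.1 and $c_1$ from Lemma A.2, and use the notation of §3.1. Put

$$c:=\min\Big\{\frac{c_1}3,\ \frac1{5\Lambda},\ \frac\kappa{300}\Big\},\qquad T:=\lfloor e^{cnp}\rfloor.$$

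Choose $C$ so large that both lemmas apply and $T\ge10$. Draw $U_1,\dots,U_T,U$ independently and uniformly from the unit sphere of $\mathcal D'$. Define

$$F:=\max\{F_0,-1\},\qquad f(X):=F(Z(X))/\Lambda.$$

By Lemma 3.3 and $F(0)\le h(0)\le\frac1{20}$, the function $f$ has the stated properties.

*Step 1: Location of the targets.* Let $Y$ be as in Definition 2.2 with $\varepsilon=c$, or as in (b), and put $Z:=Z(Y)$. We claim that

$$Z\in\mathcal C\qquad\text{and}\qquad\nu(Z)\ge\tfrac1{54}.\tag{14}$$

Suppose that we are in case (b), or that $\|Z\|\le\frac12$. Using Lemma 2.4 in the constrained case, we get $\operatorname{dist}(0,\partial F(Z))\le2\Lambda c<\frac12$. By Lemma 3.4, this forces $F_0(Z)\le-1$. Hence $1\le\lambda\nu q^2\le54\nu$, and (14) follows.

In the remaining case, $\|Z\|>\frac12$ and $F_0(Z)\le F(0)+\Lambda c\le\frac14$. Since $\|A\|,\|V\|\le\frac1{80}$, both $h(Z)\ge\|Z-A\|$ and $\nu(Z)$ exceed $\frac14$. So $b(Z)>0$, and (14) again follows.

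*Step 2: The auxiliary run.* Answer the $k$-th query for

$$f_k(X):=\Lambda^{-1}\big(h^{(k)}(Z)+\|Z^\perp\|+\mu g(Z)\big),\qquad Z=Z(X).$$

Let $X^k$ be the resulting iterates, and put $Z^k:=Z(X^k)$. The pair $(Z^k,A_{k-1})$ is independent of $U_k$, and $(Z^k,A)$ is independent of $U$. By Lemma A.2, with probability at least $1-4Te^{-c_1np}\ge1-e^{-cnp}$, we have for all $k\le T$ that

$$\operatorname{dist}\big(U_k,\operatorname{span}\{Z^k-A_{k-1}\}+\mathcal K\big)>\kappa/2,\tag{15}$$

$$\operatorname{dist}\big(U,\operatorname{span}\{Z^k-A,E\}+\mathcal K\big)>\kappa/2.\tag{16}$$

We work on this event. Since $A_k=A_{k-1}+\zeta^kU_k$, (15) shows that $Z^k+\mathcal K$ is disjoint from $\mathcal B_k$.

Next, (16) implies that

$$\|Z'-Z\|+\eta>\tfrac\kappa5\,\nu(Z)\qquad\text{for all }Z\in\mathcal C,\ Z'\in Z^k+\mathcal K.\tag{17}$$

Indeed, $Z'-A=(Z-V)+(Z'-Z)-\eta W$. If (17) failed, then (6) would give $\|(Z'-A)/\nu(Z)-W\|\le3\kappa/10$. The matrix $U=\sqrt2W-E$ would then be within $3\sqrt2\kappa/10<\kappa/2$ of $\sqrt2(Z'-A)/\nu(Z)-E$, contradicting (16).

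*Step 3: The two runs agree.* Suppose that $Z\in\mathcal C\cap(Z^k+\mathcal K)$. Then $Z\notin\mathcal B_k\supseteq\mathcal B_T$, so

$$\nu(Z)\ge\|Z-A\|-\eta\ge\kappa\zeta^T/4=5\eta/\kappa.$$

This contradicts (17) with $Z'=Z$. Hence $Z^k+\mathcal K$ is disjoint from the closed set $\mathcal B_k\cup\mathcal C$. By Lemma 3.2, $f(X)=f_k(X)$ whenever $Z(X)$ lies outside this set. Since $\operatorname{rank}Z(H)\le\operatorname{rank}H$, the rank-$r$ oracle gives the same answer at $X^k$ for $f$ and $f_k$.

*Step 4: No iterate succeeds.* If $X^k$ were within $c$ of a matrix $Y$ from Step 1, then (14) and (17) would give $c+\eta>\kappa/270$. But $c+\eta\le\kappa/300+\kappa/9600<\kappa/270$. □

The exponent in (a) is optimal up to a factor $\mathcal O(\log p)$. Indeed, $\mathrm{St}(n,p)$ has a $c$-net of size $\exp(\mathcal O(np\log p))$, and one of its points is within $c$ of a global minimizer. The hard function is weakly convex, so the asymptotic convergence theory of [CWYS24] applies to it. Our bound on its parameter $\tau$, however, is doubly exponential in $np$.

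**Corollary 4.2** (Multiconvex Functions). *For every $\ell\ge2$ there is $c>0$ such that the following holds for all large $n$. Suppose that a query at a point of $(\mathbb R^n)^\ell$ reveals the values and subdifferentials of the objective at all points sharing at least one block with it. For every randomized algorithm, there is a 1-Lipschitz function $f$ with initial gap at most one, jointly convex in any $\ell-1$ of the blocks, with the following property. With probability at least $1-e^{-cn}$, none of the first $\lfloor e^{cn}\rfloor$ iterates is within $c$ of a point at which $f$ has a Clarke subgradient of norm at most $c$.*

*Proof.* Regard the blocks as columns and apply Theorem 4.1(b) with $p=\ell$, $r=\ell-1$, and $\alpha=1-1/\ell$. □

The case $\ell=2$ is that of biconvex functions.

### 4.2 Dependence on the Joint Weak Convexity Parameter

We now prescribe $\tau$ and show that it enters the complexity linearly, up to logarithmic factors, although the weak convexity parameter on every block of at most $\alpha p$ columns is zero.

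**Theorem 4.3** (Nearly Tight Lower Bound). *For every $\alpha\in(0,1)$ there are $c,C>0$ with the following property. Let $0<\varepsilon,\Delta\le L\le\tau$, put $\Gamma:=1+\log(\tau/\varepsilon)$, and suppose that*

$$L\ge C\,\Gamma^{3/2}\varepsilon,\qquad\tau\Delta\ge C\,\Gamma\varepsilon^2.\tag{18}$$

*Then there are $n$ and $p$, bounded by a polynomial in $\tau/\varepsilon$, such that the following holds. For every randomized algorithm with a local oracle and iterates in $\Omega$, there is a function $f$ that is $\tau$-weakly convex, rank-$\lfloor\alpha p\rfloor$ convex, and $L$-Lipschitz on $\Omega$, with $f(X^0)-\inf f\le\Delta$, such that with probability at least $9/10$ none of the first*

$$c\,\frac{\tau\Delta L^2}{\Gamma^2\varepsilon^4}$$

*iterates is an $(\varepsilon,\varepsilon/\tau)$-solution of (1).*

*Proof.* We use the notation of §3.2, with $r=\lfloor\alpha p\rfloor$.

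*Step 1: Parameters.* Set

$$\beta:=100\sqrt\Gamma\,\varepsilon,\quad\sigma:=\frac{36\beta}\tau,\quad S:=\Big\lfloor\frac\Delta{200\beta\sigma}\Big\rfloor,\quad M:=\Big\lfloor\Big(\frac L{12\beta}\Big)^2\Big\rfloor,\quad B:=69\Gamma.$$

For large $C$, (18) gives $S\ge40$, $\sqrt M\ge L/(24\beta)\ge1$, $\sigma\le1$, and $\varepsilon\le L/100$. Moreover, $S,M\le(\tau/\varepsilon)^2$, so $B\ge23(\log_2S+2)$. Put

$$p:=16\lceil R\rceil^2,\qquad R':=2\sqrt p/\sigma,\qquad d:=N+\lceil10N^6R'^2\rceil,\qquad n:=(d+1)p.$$

All these numbers are bounded by a fixed polynomial in $\tau/\varepsilon$.

Let $\mathcal D:=\{I_p\otimes v:v\in\mathbb R^d\}\subseteq\mathbb R^{m\times p}$. Each $U\in\mathcal D$ has $\|U\|_{\mathsf{op}}=\|U\|/\sqrt p$. For $H\in\mathcal K$, we get

$$\langle U,H\rangle\le\|U\|_{\mathsf{op}}\|H\|_*\le\sqrt\alpha\,\|U\|\|H\|,$$

so $\mathcal D$ is transversal. Let $(W_j)_{j\in\mathcal J}$ be a uniformly random orthonormal family in $\mathcal D$. With $F$ as in (11), define

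$$f(X):=\beta\sigma F(Z(X)/\sigma).$$

This function is rank-$r$ convex and is weakly convex with parameter $36\beta/\sigma=\tau$. By (12), its initial gap is at most $2S\beta\sigma\le\Delta/100$. For $X\in\Omega$ we have $\|Z(X)/\sigma\|\le R'$, so the Lipschitz constant of $f$ on $\Omega$ is at most

$$\beta\big(30+3\sqrt M+36\kappa^{-2}(1+\log(1+R'))\big)\le\tfrac L4+\mathcal O(\kappa^{-2}\Gamma^{3/2}\varepsilon).$$

By (18), this is at most $L$ when $C$ is large.

*Step 2: Location of the solutions.* Let $X$ be an $(\varepsilon,\varepsilon/\tau)$-solution, let $Y$ be as in Definition 2.2, and put $Z:=Z(Y)/\sigma$. The condition $f(Y)\le f(X^0)+\varepsilon$, together with (12) and $\Delta\le L$, gives

$$\sigma\operatorname{dist}(Z,\mathcal Q)\le\frac{2S\beta\sigma+\varepsilon}{2\Lambda\beta}\le\frac{12}L\cdot\frac{2L}{100}<\frac14.$$

Hence $\|Z(Y)\|_{\mathsf{op}}\le\sigma R/\sqrt p+\frac14\le\frac12$. By Lemma 2.4,

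$$\operatorname{dist}(0,\partial F(Z))\le\frac{2\varepsilon}\beta=\frac1{50\sqrt\Gamma}<\frac1{4\sqrt B}.$$

Lemma 3.7 now gives $\pi(x(Z))>S-7$. Since $\|X-Y\|/\sigma\le1$ and $\pi$ is 2-Lipschitz,

$$\pi\big(x(Z(X)/\sigma)\big)>S-9.\tag{19}$$

*Step 3: The auxiliary run.* Let $T:=\lfloor SM/2\rfloor$, and answer the $i$-th query for $f_i(X):=\beta\sigma F^{(i)}(Z(X)/\sigma)$. The auxiliary iterate $X^i$ is determined by the seed and the matrices $W_j$ with $j\in\mathcal J_{i-1}$. Conditionally on these, each remaining $W_j$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. With $Z^i:=Z(X^i)/\sigma$, Chebyshev's inequality gives

$$\mathbb P\big(|\langle W_j,Z^i\rangle|\ge\theta\big)\le\frac{R'^2}{(d-N)\theta^2}\le\frac1{10N^2}\qquad(j\in\mathcal J\setminus\mathcal J_{i-1}).$$

There are at most $N^2$ such pairs $(i,j)$ with $i\le T$. So with probability at least $9/10$, all these coordinates have absolute value below $\theta$. On this event, the auxiliary run is the true run by Lemma 3.8. Lemma 3.6(a) also gives

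$$\pi(x(Z^i))\le\frac{i-1}M+2\le\frac S2+2\le S-9\qquad(i\le T).$$

By (19), none of these iterates is a solution. Finally, $T$ is at least a constant multiple of $\tau\Delta L^2/\beta^4$, which is the asserted bound. □

Since $\tau\ge L$, Proposition 2.5(b) produces an $(\varepsilon,\varepsilon/\tau)$-solution within $128\,\tau\Delta L^2\varepsilon^{-4}$ steps, with feasible iterates and no use of blockwise convexity. In the setting of Theorem 4.3, the complexity over rank-$\lfloor\alpha p\rfloor$ convex objectives is thus determined up to a factor $\mathcal O(\Gamma^2)$.

## 5 Conclusion

The joint weak convexity parameter in the theory of RSSM cannot be replaced by a blockwise one. Without a bound on it, near-stationarity on tall Stiefel manifolds takes exponentially many queries, even when the objective is convex on all blocks of at most $\alpha p$ columns and these blocks can be inspected in full. With a bound on it, in the regime of Theorem 4.3, blockwise convexity saves at most a squared logarithm. A worst-case speedup of the kind known for smooth coordinate descent must therefore use further structure in the coupling between blocks.

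Our results do not cover nearly square Stiefel manifolds or the weaker Goldstein notion of stationarity, whose Euclidean complexity is studied in [Kor26]. We also leave open whether the factor $\Gamma^2$ can be removed, and what the complexity is for a rank-$r$ oracle when $\tau$ is prescribed.

## References

[CDHS20] Yair Carmon, John C. Duchi, Oliver Hinder, and Aaron Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[CWYS24] Andy Yat-Ming Cheung, Jinxin Wang, Man-Chung Yue, and Anthony Man-Cho So. Randomized submanifold subgradient method for optimization over Stiefel manifolds. *arXiv:2409.01770*, version of September 3, 2024.

[DD19] Damek Davis and Dmitriy Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1):207–239, 2019.

[GHN22] David H. Gutman and Nam Ho-Nguyen. Coordinate descent without coordinates: Tangent subspace descent on Riemannian manifolds. *Mathematics of Operations Research*, 2022.

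[Gor85] Yehoram Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50:265–289, 1985.

[GPK07] Jochen Gorski, Frank Pfeuffer, and Kathrin Klamroth. Biconvex sets and optimization with biconvex functions: A survey and extensions. *Mathematical Methods of Operations Research*, 66:373–407, 2007.

[HPT25] Andi Han, Pierre-Louis Poirion, and Akiko Takeda. Efficient optimization with orthogonality constraint: A randomized Riemannian submanifold method. *arXiv:2505.12378*, 2025.

[KK16] Bernd Kirchheim and Jan Kristensen. On rank one convex functions that are homogeneous of degree one. *Archive for Rational Mechanics and Analysis*, 221:527–558, 2016.

[Kor26] Guy Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. *arXiv:2609.17780*, 2026.

[KP17] Ondřej Kurka and Dušan Pokorný. Notes on the trace problem for separately convex functions. *ESAIM: Control, Optimisation and Calculus of Variations*, 23, 2017.

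[KS22] Guy Kornowski and Ohad Shamir. Oracle complexity in nonsmooth nonconvex optimization. *Journal of Machine Learning Research*, 23, 2022.

[LCD+21] Xiao Li, Shixiang Chen, Zengde Deng, Qing Qu, Zhihui Zhu, and Anthony Man-Cho So. Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods. *SIAM Journal on Optimization*, 31(3):1605–1634, 2021.

[LL86] Jean-Michel Lasry and Pierre-Louis Lions. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics*, 55:257–266, 1986.

[LP26] Jiajin Li and Siyu Pan. Optimal oracle complexity for weakly convex optimization. *arXiv:2608.03246*, 2026.

[LW26] Kang Liu and Quanen Wu. Large initial gaps in weakly convex optimization. *arXiv:2612.06342*, 2026.

[Nes12] Yurii Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22(2):341–362, 2012.

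[NY83] Arkadi Nemirovski and David Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Šve92] Vladimír Šverák. Rank-one convexity does not imply quasiconvexity. *Proceedings of the Royal Society of Edinburgh A*, 120:185–189, 1992.

[TS21] Lai Tian and Anthony Man-Cho So. On the hardness of computing near-approximate stationary points of Clarke regular nonsmooth nonconvex problems and certain DC programs. *ICML Workshop on Beyond First-Order Methods in ML Systems*, 2021.

[Tse01] Paul Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109:475–494, 2001.

[Ver18] Roman Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[XY13] Yangyang Xu and Wotao Yin. A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences*, 6(3):1758–1789, 2013.

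## A Some Technical Lemmas

We use standard consequences of the Gaussian comparison inequalities; see [Gor85] and [Ver18, Chapter 7]. Let $\mathcal G$ be a $k\times d$ standard Gaussian matrix with $d\le k$, let $g\in\mathbb R^k$ be standard Gaussian, and let $\mathcal S\subseteq\mathbb R^k$ be a nonempty set of unit vectors. Then

$$\mathbb E\sup_{h\in\mathcal S,\ \|v\|=1}\langle h,\mathcal Gv\rangle\le\mathbb E\sup_{h\in\mathcal S}\langle h,g\rangle+\sqrt d,\qquad\mathbb E\,\sigma_{\min}(\mathcal G)\ge\sqrt k-\sqrt d.\tag{20}$$

In particular, $\mathbb E\|\mathcal G\|_{\mathsf{op}}\le\sqrt k+\sqrt d$.

**Lemma A.1** (Large Transversal Subspaces). *If $1\le r\le\alpha p$ and $m\ge9p/\kappa^2$, then $\mathbb R^{m\times p}$ has a transversal subspace of dimension $d=\lfloor\kappa^2mp/9\rfloor$.*

*Proof.* Let $\mathcal G:\mathbb R^d\to\mathbb R^{m\times p}$ be a standard Gaussian map. Let $\Theta$ be the supremum of $\langle H,\mathcal Gv\rangle$ over unit $H\in\mathcal K$ and unit $v$. Such $H$ have $\|H\|_*\le\sqrt r$, and $\sqrt\alpha=1-2\kappa$. Thus (20) gives

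$$\mathbb E\,\Theta\le\sqrt r(\sqrt m+\sqrt p)+\sqrt d\le\big(1-\tfrac43\kappa\big)\sqrt{mp},\qquad\mathbb E\,\sigma_{\min}(\mathcal G)\ge\big(1-\tfrac13\kappa\big)\sqrt{mp}.$$

Since $(1-\kappa)(1-\frac13\kappa)>1-\frac43\kappa$, some realization satisfies $0\le\Theta<(1-\kappa)\sigma_{\min}(\mathcal G)$. Its range has dimension $d$ and is transversal. □

**Lemma A.2** (Random Directions Are Out of Reach). *There are $c_1,C_1>0$, depending only on $\alpha$, such that the following holds for $n\ge C_1p$. Let $\mathcal D$ be as in Lemma A.1, let $\mathcal D'\subseteq\mathcal D$ have codimension one, and let $U$ be uniform on the unit sphere of $\mathcal D'$. For any fixed $Z_1,Z_2\in\mathbb R^{m\times p}$,*

$$\mathbb P\big(\operatorname{dist}(U,\operatorname{span}\{Z_1,Z_2\}+\mathcal K)\le\kappa/2\big)\le2e^{-c_1np}.$$

*Proof.* Let $\Pi$ be left multiplication by the orthogonal projector onto the span of the columns of $Z_1$ and $Z_2$. It is an orthogonal projection of $\mathbb R^{m\times p}$ whose range has dimension at most $2p^2$. The map $I-\Pi$ annihilates $Z_1$ and $Z_2$ and sends $\mathcal K$ into $\mathcal K$. For $Z\in\operatorname{span}\{Z_1,Z_2\}$ and $H\in\mathcal K$, (3) therefore gives

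$$\kappa\le\|U-(I-\Pi)H\|\le\|\Pi U\|+\|(I-\Pi)(U-Z-H)\|\le\|\Pi U\|+\|U-Z-H\|.$$

So the event in question implies $\|\Pi U\|\ge\kappa/2$.

For large $C_1$, the dimension $d':=d-1$ of $\mathcal D'$ satisfies $d'\ge\kappa^2np/40$ and $d'\ge32p^2/\kappa^2$. Hence $\mathbb E\|\Pi U\|\le\sqrt{2p^2/d'}\le\kappa/4$. On the unit sphere of $\mathbb R^{d'}$, a 1-Lipschitz function exceeds its mean by $t$ with probability at most $2e^{-c_0d't^2}$, where $c_0>0$ is absolute [Ver18, Theorem 5.1.4]. Taking $t=\kappa/4$ proves the lemma with $c_1=c_0\kappa^4/640$. □
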